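\documentclass[reqno,12pt]{amsart}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\bH{\mathbf{H}}
\def\bP{\mathbf{P}}
\def\cK{\mathcal{K}}
\def\cM{\mathcal{M}}
\def\cI{\mathcal{I}}
\def\ii{\mathrm{i}}
\def\HS{\mathrm{HS}}
\def\Var{\mathrm{Var}}

\begin{document}

\title[Optimal Observations of SPDEs with fBM]
{Optimal Finite-Dimensional Observations of Stochastic Parabolic
Equations with Additive Fractional Brownian Motion}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A diagonalizable stochastic parabolic equation with an unknown drift
parameter is observed on a fixed time interval through $N$ linear
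functionals of the observer's choice. The noise is fractional in time,
with an arbitrary Hurst parameter $H$. The smallest risk over all choices
of the functionals is found in terms of the eigenvalues, up to constants
independent of $N$. Necessary and sufficient conditions are given for
finitely many functionals to determine the parameter exactly. If the
functionals depend on time, then there is a sharp threshold at smoothness
$H+1/2$. At or above it, motion does not help to identify the parameter.
Below it, one scalar observation can determine the entire solution.
\end{abstract}

\keywords{Equivalence of Gaussian measures, experimental design,
minimax risk, stochastic evolution equations.}
\subjclass[2020]{Primary 60H15; Secondary 62F12, 62K05, 60G22}

\maketitle

\section{Introduction}

A parameter can be recovered without error from one observation only if
the distributions of the observation for different values of the
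parameter are mutually singular. For the drift of a stochastic partial
differential equation (SPDE), this often happens on a finite time
interval and with fixed noise intensity. The observer, however, can
record only finitely many scalar signals. In the spectral approach of
Huebner et al.\ \cite{HKR} and Huebner and Rozovskii \cite{HR}, these
signals are the first $N$ Fourier coefficients of the solution. Their
distributions are equivalent for every $N$, and consistency is achieved
by letting the dimension $N$ of the projection grow.

Cialenco, Lototsky, and Posp\'{\i}\v{s}il \cite{CLP} carried out this
program for the equation
\begin{equation}
\label{eq}
du+(\mathcal{A}_0+\theta\mathcal{A}_1)u\,dt=\sum_{j\geq1}h_j\,dw_j^H(t),
\quad 0<t\leq T,\quad u(0)=0.
\end{equation}
Here $w_j^H$ are independent fractional Brownian motions, $\{h_j\}$ is an
orthonormal basis in a Hilbert space $\bH$,
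$\mathcal{A}_0h_j=\rho_jh_j$, and $\mathcal{A}_1h_j=\nu_jh_j$. Write
$\mu_j(\theta)=\rho_j+\theta\nu_j$. They proved that, for $H\geq 1/2$,
the maximum likelihood estimator is consistent as $N\to\infty$ exactly
when $\sum_j\nu_j^2/\mu_j$ diverges, and they pointed out that $H$ is
absent from this condition.

Is the need for a growing dimension a property of the equation, or only
of the Fourier basis? More precisely, {\em how much can be learned about
$\theta$ from the best $N$-dimensional projection of the solution?} The
purpose of this paper is to answer this question.

Let $\theta$ belong to a compact interval $\Theta$ of positive length. We
assume that \eqref{eq} is parabolic, in the form given in
\cite[Section 2]{CLP}: there are numbers $1\leq\ell_j\to\infty$ and
$c_0,C_0>0$ such that
\begin{equation}
\label{par}
c_0\ell_j-C_0\leq\mu_j(\theta)\leq C_0\ell_j,\quad j\geq1,\ \theta\in\Theta.
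\end{equation}
Define
\begin{equation}
\label{SN}
a_j=\frac{\nu_j^2}{\ell_j},\quad D_k=\{j:2^k\leq\ell_j<2^{k+1}\},\quad
S_N=\sum_{k\geq0}\ \max_{J\subseteq D_k,\ |J|\leq N}\ \sum_{j\in J}a_j.
\end{equation}
The condition from \cite{CLP} is $\sum_ja_j=\infty$. The number $S_N$ is
what remains of this series when only the $N$ largest terms are kept in
every dyadic block of the spectrum.

A {\em sensor} is a linear functional $\varphi$, and its output is the
process $(\varphi,u(t))$, $0\leq t\leq T$. We allow every functional for
which the output is defined, and call the sensor {\em bounded} if
$\varphi\in\bH$. A {\em moving} sensor is a continuous function
$\varphi:[0,T]\to\bH$. Sensors {\em identify} $\theta$ if $\theta$ can be
computed from their outputs with probability one. Precise definitions are
in Section \ref{sec2}; $W^r$ denotes the $L_2$-Sobolev class in time.

Our main result is as follows.

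\begin{theorem}
\label{main}
Let $H\in(0,1)$ and assume \eqref{par}.
\begin{enumerate}
\item The minimax mean-square error of estimating $\theta$, minimized
over all choices of $N$ fixed sensors, lies between $c/(1+S_N)$ and
$C/(1+S_N)$, where $c,C>0$ do not depend on $N$.
\item If $S_1=\infty$, then one fixed sensor identifies $\theta$.
Otherwise, for every finite family of fixed sensors, the distributions of
the output for different $\theta$ are equivalent.
\item The same alternative holds for bounded fixed sensors, with the
condition $\sup_ja_j=\infty$ in place of $S_1=\infty$. It also holds,
with that condition, for pointwise linearly independent moving sensors of
class $W^{H+1/2}$.
\item There is one nowhere vanishing moving sensor, of class $W^r$ for
every $r<H+1/2$, whose output determines the entire solution $u$. It
identifies $\theta$ if and only if $\sum_ja_j=\infty$.
\end{enumerate}
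\end{theorem}

Suppose that $\mathcal{A}_1$ and $\mathcal{A}_0+\theta\mathcal{A}_1$ are
elliptic operators of orders $m_1$ and $2m$ in dimension $d$. Then the
classical range of consistency $m_1\geq m-d/2$ splits into three parts:
\begin{center}
\begin{tabular}{ll}
\hline
$m_1>m$ & one bounded fixed sensor is enough;\\
$m_1=m$ & one fixed sensor is enough, but it must be unbounded;\\
$m-d/2\leq m_1<m$ & no finite number of fixed sensors is enough.\\
\hline
\end{tabular}
\end{center}
In the last case, the first $N$ Fourier coefficients give the best
possible rate. For $H\geq1/2$ and $m_1\geq0$, we also show that they
carry asymptotically the largest possible Fisher information if and only
if $m_1=m-d/2$ (Theorem \ref{th:eff}). Parts (3) and (4) show where the
Hurst parameter matters: in the same case, one continuously
differentiable nowhere vanishing sensor can identify $\theta$ if and only
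if $H>1/2$.

The earlier results known to us concern prescribed observation schemes.
Spectral estimators for fractional noise were developed further by
K\v{r}\'{\i}\v{z} \cite{Kr} and by K\v{r}\'{\i}\v{z} and
\v{S}nup\'arkov\'a \cite{KS}. For the heat equation on an interval,
observation at one point determines the diffusivity; see
Posp\'{\i}\v{s}il and Tribe \cite{PT}, and Hildebrandt and Trabs
\cite{HT} for later developments. The closest work is by Altmeyer and
Rei{\ss} \cite{AR} and Altmeyer et al.\ \cite{ATW}. For second-order
equations with $H=1/2$, including non-diagonalizable ones, they find the
minimax rates when the sensors are rescaled copies of a smooth kernel
with disjoint supports. The borderline order $m_1=m$ is already visible
in these rates. Pasemann and Rei{\ss} \cite{PR} bound the information for
noisy observations through a general bounded operator. They dominate that
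operator by an injective one, so its rank is not used.

Our analysis requires a bound that holds for all sensors at once and
depends only on their number. It comes from Lemma \ref{lm:dim}: at every
time frequency, $N$ fixed sensors see at most $N$ spatial dimensions. For
stationary processes on the whole line this is linear algebra. On a
finite interval we deduce it from the nilpotency of the shift.

\section{Diagonalizable Equations and Their Sensors}
\label{sec2}

In this section we define the observations and reduce the comparison of
their distributions to a Hilbert--Schmidt estimate. Unless stated
otherwise, $c$ and $C$ are positive numbers depending only on $H$, $T$,
$\Theta$, and the equation. They do not depend on $\theta$, $N$, or the
sensors. We write $\widehat f(\omega)=\int e^{-\ii\omega t}f(t)dt$ and
$$
s=H+\tfrac12\in\big(\tfrac12,\tfrac32\big).
$$

On $L_2(0,T)$, let $V^\alpha$ be the Volterra convolution operator with
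kernel $t^{\alpha-1}/\Gamma(\alpha)$, let $V=V^1$, and let $R_\mu$ be the
Volterra convolution operator with kernel $e^{-\mu t}$. Put
$L_\mu=(I+\mu V)^{-1}=I-\mu R_\mu$. These operators commute, and
$R_\mu=VL_\mu$. As in \cite{CLP}, the solution of \eqref{eq} is the
series $\sum_ju_jh_j$ with independent coefficients
$$
u_j=L_{\mu_j(\theta)}w_j^H.
$$
By \eqref{par}, we have $|\nu_j|\leq C\ell_j$ and, for
$\mu=\mu_j(\theta)$,
\begin{equation}
\label{Rb}
\begin{gathered}
\|R_\mu\|\leq C\ell_j^{-1},\quad \|R_\mu\|_{\HS}^2\leq C\ell_j^{-1},\quad
\|L_\mu\|\leq C,\\
\Big|\int_0^Te^{-(\mu+\ii\omega)t}dt\Big|^2\leq\frac{C}{\ell_j^2+\omega^2}.
\end{gathered}
\end{equation}

We use three known facts.

\begin{itemize}
\item[(F1)] There is a representation $w^H(t)=\int_0^tK_H(t,r)dw(r)$ with
a standard Brownian motion $w$, and the integral operator $K_H$ is an
isomorphism of $L_2(0,T)$ onto $V^sL_2(0,T)$ \cite[Sections 2, 3]{DU}.
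Thus $K_H=V^sU$, where $U$ is bounded and has a bounded inverse.
\item[(F2)] The operator $V^s$ is an isomorphism of $L_2(0,T)$ onto
$\{y\in W^s(0,T):y(0)=0\}$. See \cite[Theorem 2.1]{GLY}; for $s>1$, write
$V^s=VV^{s-1}$ and use $V^{s-1}L_2=W^{s-1}$ from the same theorem. Since
$s>1/2$, the space $W^s(0,T)$ is a Banach algebra of continuous
functions, and it contains $1/y$ together with every $y$ that has no
zeros in $[0,T]$ \cite[Chapters 4, 5]{RS}.
\item[(F3)] For $x>0$, the solution $v^x$ of $dv=-xv\,dt+dw^H$, $v(0)=0$,
equals $\bar v(t)-e^{-xt}\bar v(0)$, where $\bar v$ is a stationary
Gaussian process with spectral density
$$
f_x(\omega)=c_H\frac{|\omega|^{1-2H}}{x^2+\omega^2}
$$
\cite[Section 2]{CKM}. In particular, $\E\bar v^2(0)=Cx^{-2H}$.
\end{itemize}

By (F3), $\sup_{t\leq T}\E u_j^2(t)\leq C\ell_j^{-2H}$, and for each
$t>0$ this order is exact. Hence the first part of the next definition
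includes every functional whose output is defined.

\begin{definition}
\
\begin{enumerate}
\item A {\tt fixed sensor} is a real sequence $\varphi=(\varphi_j)$ with
$\sum_j\varphi_j^2\ell_j^{-2H}<\infty$. It is {\tt bounded} if
$\sum_j\varphi_j^2<\infty$. Its output is $\sum_j\varphi_ju_j(t)$.
\item A {\tt moving sensor} is a continuous function
$\varphi=\sum_j\varphi_jh_j:[0,T]\to\bH$. It is of class $W^r$ if
$\sum_j\|\varphi_j\|^2_{W^r(0,T)}<\infty$. Its output is
$\sum_j\varphi_j(t)u_j(t)$.
\item A {\tt design} is a finite family
$\Phi=(\varphi^1,\ldots,\varphi^N)$ of sensors. We denote by
$\bP^\Phi_\theta$ the distribution of its output $X=(X_1,\ldots,X_N)$ in
$L_2(0,T;\R^N)$. A design of moving sensors is {\tt non-degenerate} if
$\varphi^1(t),\ldots,\varphi^N(t)$ are linearly independent for every
$t\in[0,T]$.
\item A design {\tt identifies} $\theta$ if there is a measurable
function $g$ such that $\bP_\theta^\Phi(g(X)=\theta)=1$ for all
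$\theta\in\Theta$.
\end{enumerate}
\end{definition}

Observing a non-degenerate design is the same as observing the orthogonal
projection of $u(t)$ on a moving $N$-dimensional subspace of $\bH$. If a
design admits estimators with arbitrarily small
$\sup_\theta\E_\theta(\widehat\theta-\theta)^2$, then it identifies
$\theta$: a sequence of estimators with summable risks converges to
$\theta$ with probability one.

Let $\cK=L_2(0,T;\bH)$, with elements written as sequences $F=(F_j)$, and
let $U$ and $V^s$ act on vector functions coordinatewise. For a design
$\Phi$, define $A_\theta:\cK\to L_2(0,T;\R^N)$ and $B_\theta:\cK\to\cK$
by
$$
(A_\theta F)_i=\sum_j\varphi^i_j\,V^sL_{\mu_j(\theta)}F_j,\qquad
(B_\theta F)_j=\nu_jR_{\mu_j(\theta)}F_j.
$$
By (F1), $\|A_\theta U\|^2_{\HS}=\E\|X\|^2<\infty$, and the covariance
operator of $X$ is $A_\theta UU^*A_\theta^*$. By \eqref{Rb},
$\|B_\theta\|\leq C$. With $\delta=\theta'-\theta$, the identity
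$(I+\mu V)L_{\mu'}=I-(\mu'-\mu)R_{\mu'}$ gives
\begin{equation}
\label{res}
A_{\theta'}=A_\theta(I-\delta B_{\theta'}),\qquad
(I-\delta B_{\theta'})^{-1}=I+\delta B_\theta.
\end{equation}
Put $\cM_\theta=(\ker A_\theta)^\perp$ and
$\widetilde B_\theta=U^{-1}B_\theta U$. Let $P_\theta$ and $\Pi_\theta$
be the orthogonal projections on $\cM_\theta$ and $U^*\cM_\theta$. Then
\begin{equation}
\label{PP}
\widetilde B_{\theta'}^*\Pi_\theta
=U^*\big(B_{\theta'}^*P_\theta\big)(U^*)^{-1}\Pi_\theta.
\end{equation}

The next lemma is a standard use of the Feldman--H\'ajek theorem; compare
\cite{ATW,PR}.

\begin{lemma}
\label{lm:FH}
If $B^*_{\theta'}P_\theta$ is a Hilbert--Schmidt operator, then
$\bP^\Phi_{\theta'}$ and $\bP^\Phi_\theta$ are equivalent, and their
Kullback--Leibler divergence satisfies
$$
\mathrm{KL}(\bP^\Phi_{\theta'}\,\|\,\bP^\Phi_\theta)
\leq C(\theta'-\theta)^2\|B^*_{\theta'}P_\theta\|^2_{\HS}.
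$$
\end{lemma}

\begin{proof}
Let $\mathcal{G}=I-\delta\widetilde B_{\theta'}$. For
$f\in L_2(0,T;\R^N)$ put $g=U^*A_\theta^*f$. Such $g$ are dense in
$U^*\cM_\theta$. By \eqref{res}, the variance of $\langle f,X\rangle$ is
$\|g\|^2$ under $\theta$ and $\|\mathcal{G}^*g\|^2$ under $\theta'$. So
the second covariance relative to the first is the operator
$Q=\Pi_\theta\mathcal{G}\mathcal{G}^*\Pi_\theta$ on $U^*\cM_\theta$. Its
spectrum is in $[1/C,C]$ by \eqref{res}. Expanding
$\mathcal{G}\mathcal{G}^*$ and using \eqref{PP}, we get
$$
\|Q-I\|_{\HS}\leq C|\delta|\,\|\widetilde B^*_{\theta'}\Pi_\theta\|_{\HS}
\leq C|\delta|\,\|B^*_{\theta'}P_\theta\|_{\HS}.
$$
By the Feldman--H\'ajek theorem \cite[Theorem 2.25]{DPZ}, the measures
are equivalent. In terms of the eigenvalues $q_n$ of $Q$, the divergence
is $\frac12\sum_n(q_n-1-\ln q_n)\leq C\|Q-I\|_{\HS}^2$.
\end{proof}

In the same notation, the usual formula for the Fisher information of a
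centered Gaussian family becomes
\begin{equation}
\label{FI}
\cI(\Phi,\theta)=\tfrac12
\big\|\Pi_\theta(\widetilde B_\theta+\widetilde B_\theta^*)\Pi_\theta\big\|_{\HS}^2.
\end{equation}
It is additive over sensors with disjoint supports. For
$Z=\langle KX,X\rangle$ with a bounded symmetric $K$, we have the
Cram\'er--Rao inequality
\begin{equation}
\label{CR}
(\partial_\theta\E_\theta Z)^2\leq\cI(\Phi,\theta)\,\Var_\theta Z.
\end{equation}
Indeed, with $K'=U^*A_\theta^*KA_\theta U=\Pi_\theta K'\Pi_\theta$, the
derivative is $-\mathrm{tr}\,K'(\widetilde B_\theta+\widetilde B_\theta^*)$
and the variance is $2\|K'\|^2_{\HS}$.

\section{Fixed Sensors and the Optimal Risk}

We begin with the lemma that counts dimensions. For $F\in\cK$, extended
by zero outside $(0,T)$, and $t\geq0$, define the shift
$(\tau_tF)(r)=F(r+t)$, $0<r<T$.

\begin{lemma}
\label{lm:dim}
Let $\cM$ be the closed linear span of $\tau_t\kappa^i$,
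$0\leq t\leq T$, $1\leq i\leq N$, where $\kappa^i\in\cK$. Let $\{F^n\}$
be an orthonormal basis in $\cM$ and put
$p_j(\omega)=T^{-1}\sum_n|\widehat{F^n_j}(\omega)|^2$. Then, for every
$\omega\in\R$,
$$
0\leq p_j(\omega)\leq1,\qquad\sum_{j\geq1}p_j(\omega)\leq N.
$$
\end{lemma}

\begin{proof}
Let $P$ be the orthogonal projection on $\cM$, extended to complex
functions. Then $Tp_j(\omega)=\|P(e^{\ii\omega t}h_j)\|^2\leq T$.

Let $n$ be a power of $2$, $\delta=T/n$, and $\tau=\tau_\delta$. Let
$\cM^{(n)}$ be the span of $\tau^r\kappa^i$, $0\leq r<n$,
$1\leq i\leq N$, and let $P^{(n)}$ be the projection on it. This space
has dimension at most $Nn$. Since $\tau^n=0$, the operator $\tau$ maps
$\cM^{(n)}$ to itself and is nilpotent there. Therefore
\begin{equation}
\label{nil}
\sum_F\langle\tau^rF,F\rangle
=\mathrm{tr}\,\big(\tau^r|_{\cM^{(n)}}\big)=0,\quad r\geq1,
\end{equation}
where $F$ runs over a real orthonormal basis of $\cM^{(n)}$. For each
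such $F$, the Cauchy--Schwarz inequality gives
\begin{align*}
\sum_j|\widehat F_j(\omega)|^2
&\leq\delta\int_0^\delta
\Big\|\sum_{r=0}^{n-1}e^{-\ii\omega r\delta}F(t+r\delta)\Big\|_{\bH}^2dt\\
&=\delta\Big(1+2\sum_{r=1}^{n-1}\cos(\omega r\delta)\langle\tau^rF,F\rangle\Big).
\end{align*}
Summing over $F$ and using \eqref{nil}, we obtain
$$
\sum_j\|P^{(n)}(e^{\ii\omega t}h_j)\|^2\leq\delta\dim\cM^{(n)}\leq NT.
$$
The spaces $\cM^{(n)}$ increase, and their union is dense in $\cM$
because the shift is strongly continuous. The result follows by monotone
convergence.
\end{proof}

For a set $G$ of indices, let $S_N(G)$ and $B^G_\theta$ be defined as
$S_N$ and $B_\theta$, with $\nu_j$ replaced by zero for $j\notin G$. Note
that $S_1\leq S_N\leq NS_1$ and $S_N(G\cup G')\leq S_N(G)+S_N(G')$.

\begin{theorem}
\label{th:info}
For every design of $N$ fixed sensors, every $G$, and all
$\theta,\theta'\in\Theta$,
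$$
\|(B^G_{\theta'})^*P_\theta\|^2_{\HS}\leq CS_N(G).
$$
\end{theorem}

\begin{proof}
Let $\kappa^i_j\in L_2(0,T)$ represent the functional
$f\mapsto\varphi_j^i(V^sL_{\mu_j(\theta)}f)(T)$. By (F1),
$\|U^*\kappa_j^i\|^2=(\varphi^i_j)^2\E u_j^2(T)$, so that
$\kappa^i=(\kappa^i_j)_j$ belongs to $\cK$. Since $V^sL_\mu$ is a
Volterra convolution operator,
$$
(A_\theta F)_i(t)=\langle\tau_{T-t}\kappa^i,F\rangle,
$$
and the right-hand side is continuous in $t$. Hence $\cM_\theta$ is the
space from Lemma \ref{lm:dim}.

The function $(R_\mu^*f)(t)=\int_0^Te^{-\mu r}f(t+r)dr$ is the
restriction to $(0,T)$ of a convolution on the line. By Plancherel's
theorem and \eqref{Rb},
\begin{align*}
\sum_n\|(B^G_{\theta'})^*F^n\|^2
&\leq C\int_\R\sum_{j\in G}\frac{\nu_j^2\,p_j(\omega)}{\ell_j^2+\omega^2}\,d\omega\\
&\leq C\sum_{k\geq0}\int_\R\frac{2^{k+1}}{4^k+\omega^2}
\sum_{j\in D_k\cap G}a_jp_j(\omega)\,d\omega.
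\end{align*}
By Lemma \ref{lm:dim}, the inner sum does not exceed the sum of the $N$
largest numbers $a_j$, $j\in D_k\cap G$. It remains to note that
$\int_\R2^{k+1}(4^k+\omega^2)^{-1}d\omega=2\pi$.
\end{proof}

To show that this bound is attained, we use quadratic statistics with
vanishing moments, in the spirit of Istas and Lang \cite{IL}. Fix a
non-zero real $\chi\in C_0^\infty(0,1)$, let $\psi=\chi^{(4)}$, and, with
$v^x$ from (F3), put
\begin{equation}
\label{eta}
\eta_n(x)=\int\psi(t-n)v^x(t)dt,\quad n\geq1.
\end{equation}
Lemma \ref{lmA1} in the appendix provides a number $n_0\geq 1$ such that,
for all $x>0$ and all finite real sequences $(z_n)$,
\begin{align}
\E\Big(\sum_nz_n\eta_n(x)\Big)^2&\leq\frac{C}{1+x^2}\sum_nz_n^2,
\label{eta1}\\
-\frac{d}{dx}\E\eta_n^2(x)&\geq\frac{cx}{(1+x^2)^2},\quad n\geq n_0.
\label{eta2}
\end{align}
Choose $k_0$ so large that, for $k\geq k_0$, there are at least
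$2^{k-1}T$ integers in $[n_0,2^kT-1]$, and so that
\begin{equation}
\label{pos}
\min_{\theta\in\Theta}\mu_j(\theta)\geq c_0\ell_j/2
\end{equation}
whenever $\ell_j\geq2^{k_0}$. Let
$G_\pm=\{j:\ell_j\geq2^{k_0},\ \pm\nu_j>0\}$.

\begin{theorem}
\label{th:est}
Let $\varphi^1,\ldots,\varphi^N$ be non-zero fixed sensors with disjoint
supports. Assume that, on the union of the supports, \eqref{pos} holds
and $\nu_j$ does not change sign. Define
$$
d_{ik}=\sum_{j\geq1}\frac{(\varphi^i_j)^2}{1+4^{-k}\ell_j^2},\quad
e_{ik}=\sum_{j\in D_k}(\varphi^i_j)^2|\nu_j|,\quad
q_{ik}=\frac{e_{ik}^2}{2^kd_{ik}^2}.
$$
If $\mathcal{Q}=\sum_{i=1}^N\sum_{k=k_0}^Kq_{ik}>0$ for some finite $K$,
then there is an estimator, based on the outputs of these sensors, with
$$
\sup_{\theta\in\Theta}\E_\theta(\widehat\theta-\theta)^2\leq C/\mathcal{Q},
$$
where $C$ does not depend on $K$.
\end{theorem}

\begin{proof}
We can assume that $\nu_j\geq0$ on the supports. Put
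\begin{gather*}
\xi_{ikn}=2^{k(H+1)}\int_0^T\psi(2^kt-n)X_i(t)dt,\quad n_0\leq n\leq2^kT-1,\\
Y_{ik}=\sum_n\xi_{ikn}^2,\qquad
Z=\sum_{i=1}^N\sum_{k=k_0}^K\frac{e_{ik}}{2^kd_{ik}^2}\,Y_{ik},\qquad
\mathfrak{m}(\theta)=\E_\theta Z.
\end{gather*}
By self-similarity, the process $2^{kH}u_j(2^{-k}t)$ has the distribution
of $v^x$ with $x=2^{-k}\mu_j(\theta)$. Since the $u_j$ are independent,
$$
\E_\theta Y_{ik}=\sum_n\sum_j(\varphi_j^i)^2\,
\E\eta_n^2\big(2^{-k}\mu_j(\theta)\big).
$$
By \eqref{eta1} and \eqref{pos}, the series converges uniformly in
$\theta$, so $\mathfrak{m}$ is continuous. By \eqref{eta2}, every term is
non-increasing in $\theta$. If $j\in D_k$, then $c_0/2\leq x\leq2C_0$,
and the derivative of the term is at most
$-c2^{-k}\nu_j(\varphi^i_j)^2$. Summation over $n$, $j$, $k$, and $i$
gives
\begin{equation}
\label{slope}
\mathfrak{m}(\theta)-\mathfrak{m}(\theta')\geq c\,\mathcal{Q}\,(\theta'-\theta),
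\quad\theta<\theta'.
\end{equation}

Next, let $\Sigma^i_{kk'}$ be the cross-covariance matrix of the vectors
$(\xi_{ikn})_n$ and $(\xi_{ik'n})_n$. By \eqref{eta1},
$\|\Sigma^i_{kk}\|\leq Cd_{ik}$, and so
$\|\Sigma^i_{kk'}\|^2\leq Cd_{ik}d_{ik'}$. The rank of $\Sigma^i_{kk'}$
is at most $2^{\min(k,k')}T$. Hence
$$
\mathrm{Cov}(Y_{ik},Y_{ik'})=2\|\Sigma^i_{kk'}\|^2_{\HS}
\leq C2^{\min(k,k')}d_{ik}d_{ik'}.
$$
The outputs of different sensors are independent, and therefore
$$
\Var_\theta Z\leq C\sum_i\sum_{k,k'}2^{-|k-k'|/2}\sqrt{q_{ik}q_{ik'}}
\leq C\mathcal{Q}.
$$
Let $\widehat\theta$ be the point of $\Theta$ at which $\mathfrak{m}$ is
closest to $Z$. Then
$|\mathfrak{m}(\widehat\theta)-\mathfrak{m}(\theta)|\leq|Z-\mathfrak{m}(\theta)|$,
and \eqref{slope} implies
$\E_\theta(\widehat\theta-\theta)^2\leq C\mathcal{Q}^{-2}\Var_\theta Z
\leq C/\mathcal{Q}$.
\end{proof}

We can now prove parts (1) and (2) of Theorem \ref{main}. Define
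$$
\mathcal{R}_N=\inf_\Phi\ \inf_{\widehat\theta}\ \sup_{\theta\in\Theta}
\E_\theta(\widehat\theta-\theta)^2,
$$
where $\Phi$ runs over all designs of $N$ fixed sensors and
$\widehat\theta$ over all measurable functions of the output.

\begin{theorem}
\label{th:risk}
If $S_1=\infty$, then one fixed sensor identifies $\theta$, and
$\mathcal{R}_N=0$ for all $N$. If $S_1<\infty$, then the measures
$\bP^\Phi_\theta$, $\theta\in\Theta$, are equivalent for every design
$\Phi$ of fixed sensors, and
$$
\frac{c}{1+S_N}\leq\mathcal{R}_N\leq\frac{C}{1+S_N},\quad N\geq1.
$$
\end{theorem}

\begin{proof}
Let $S_1<\infty$. By Lemma \ref{lm:FH} and Theorem \ref{th:info}, the
measures are equivalent, with divergence at most
$C(\theta'-\theta)^2S_N$. Take two points of $\Theta$ at distance
$\delta=c(1+S_N)^{-1/2}$, with $c$ so small that the divergence is at
most $1/2$. By Pinsker's inequality, the total variation distance is at
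most $1/2$. Then, under one of the two values of the parameter, any
estimator makes an error of at least $\delta/2$ with probability at least
$1/4$. Thus $\mathcal{R}_N\geq\delta^2/16$.

For the remaining claims, let $S_1$ be arbitrary. Only finitely many $j$
have $\ell_j<2^{k_0}$, so $S_N\leq2S_N(G)+C$ for $G=G_+$ or for $G=G_-$.
Arrange every set $D_k\cap G$ in decreasing order of $a_j$. Let the
support of $\varphi^i$ consist of the $i$-th element of each of these
sets, whenever it exists, and put
$$
\varphi^i_j=\ell_j^{H/2}
$$
on the support. Sensors with empty support are discarded. The support
contains at most one index from each block. Hence
$\sum_j(\varphi_j^i)^2\ell_j^{-2H}\leq\sum_k2^{-kH}<\infty$ and
$$
d_{ik}\leq C\sum_{k'\geq0}\frac{2^{k'H}}{1+4^{k'-k}}\leq C2^{kH}.
$$
If $j\in D_k$ is in the support of $\varphi^i$, then
$e_{ik}\geq2^{kH}|\nu_j|$ and so $q_{ik}\geq ca_j$. Consequently,
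$$
\sum_{i\leq N}\sum_{k\geq k_0}q_{ik}\geq cS_N(G).
$$
Apply Theorem \ref{th:est} and let $K\to\infty$. If $S_1=\infty$, then,
with $N=1$, the sensor $\varphi^1$ admits estimators with arbitrarily
small risk and therefore identifies $\theta$. Otherwise,
$\mathcal{R}_N\leq C/S_N(G)$. Since $\Theta$ is bounded, we also have
$\mathcal{R}_N\leq C$, and the upper bound follows.
\end{proof}

Let us now assume the usual asymptotics for the eigenvalues of elliptic
operators:
\begin{equation}
\label{Weyl}
\nu_j\sim c_1j^{m_1/d},\quad\mu_j(\theta)\sim c(\theta)j^{2m/d},\quad
c_1\neq0,\ c(\theta)>0,\ m>0.
\end{equation}
Then $\ell_j\asymp j^{2m/d}$ and, for large $j$, $a_j\asymp j^{-\beta}$
with $\beta=2(m-m_1)/d$. Here $\asymp$ means that the ratio is between
two positive constants.

\begin{corollary}
\label{cor}
Under \eqref{Weyl}, some design of fixed sensors identifies $\theta$ if
and only if $m_1\geq m$. If $m_1<m$, then, as $N\to\infty$,
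$$
\mathcal{R}_N\asymp\Big(\sum_{j\leq N}a_j\Big)^{-1}\asymp
\begin{cases}
N^{\beta-1},&m_1>m-d/2,\\
1/\ln N,&m_1=m-d/2,\\
1,&m_1<m-d/2.
\end{cases}
$$
\end{corollary}

\begin{proof}
Infinitely many blocks are non-empty, so $S_1=\infty$ if $\beta\leq0$.
Let $\beta>0$. On $D_k$ we have $a_j\leq C2^{-k\beta d/(2m)}$, and $D_k$
meets $\{j>N\}$ only if $2^k\geq cN^{2m/d}$. Summing a geometric series,
we get
\begin{equation}
\label{tail}
S_N(\{j>N\})\leq CN^{1-\beta}.
\end{equation}
Thus $\sum_{j\leq N}a_j\leq S_N\leq\sum_{j\leq N}a_j+CN^{1-\beta}$, and
Theorem \ref{th:risk} applies.
\end{proof}

For $m_1<m$, therefore, no choice of fixed sensors improves on the rate
of the maximum likelihood estimator from \cite{CLP}. The constant,
however, can usually be improved. Fix an interior point $\theta$ of
$\Theta$. Let $\cI_N$ be the Fisher information of the design
$(h_1,\ldots,h_N)$, and let $\cI_N^*$ be the supremum of
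$\cI(\Phi,\theta)$ over all designs of $N$ fixed sensors.

\begin{theorem}
\label{th:eff}
Let $H\geq1/2$ and assume \eqref{Weyl} with
$\max(0,m-d/2)\leq m_1<m$. If $m_1=m-d/2$, then $\cI_N^*/\cI_N\to1$ as
$N\to\infty$. If $m_1>m-d/2$, then $\liminf_N\cI_N^*/\cI_N>1$, even if
only bounded sensors are allowed.
\end{theorem}

\begin{proof}
By \cite[Lemma A.1]{CLP}, the information in one Fourier coefficient
satisfies
\begin{equation}
\label{one}
\cI(h_j,\theta)\sim\frac{T\nu_j^2}{2\mu_j(\theta)},\quad j\to\infty.
\end{equation}
In \eqref{FI}, split $B_\theta$ into the parts with $j\leq N$ and $j>N$.
For the design $(h_1,\ldots,h_N)$, the operator $\Pi_\theta$ is the
projection on the first $N$ coordinates, because $V^sL_\mu$ is injective.
So, for every design, the first part contributes at most
$\sqrt{\cI_N}$ to $\sqrt{\cI(\Phi,\theta)}$. To the second part we apply
\eqref{PP}, which also holds for $B^G$, then Theorem \ref{th:info} and
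\eqref{tail}. The result is
$$
\sqrt{\cI_N}\leq\sqrt{\cI_N^*}\leq\sqrt{\cI_N}+CN^{(1-\beta)/2}.
$$
If $\beta=1$, then $\cI_N\to\infty$ by \eqref{one}, and the first claim
follows.

Let $\beta<1$. Fix an integer $M\geq2$ and consider the sensor
$h_i+h_{Mi}$. As $i\to\infty$,
$$
\mu_{Mi}/\mu_i\to y=M^{2m/d},\qquad\nu_{Mi}/\nu_i\to z=M^{m_1/d}\geq1.
$$
If the parameter equals $\theta+\alpha\mu_i/\nu_i$, where
$\mu_i=\mu_i(\theta)$, then the rescaled output $\mu_i^HX(t/\mu_i)$,
$0\leq t\leq\mu_iT$, is the process from Lemma \ref{lmA2}. By that lemma,
\begin{equation}
\label{two}
\liminf_{i\to\infty}\frac{\mu_i}{T\nu_i^2}\,\cI(h_i+h_{Mi},\theta)
\geq\frac1{4\pi}\int_\R\big((1-p)\sigma_1+p\sigma_2\big)^2d\omega,
\end{equation}
where
$$
\sigma_1=\frac{2}{1+\omega^2},\quad\sigma_2=\frac{2yz}{y^2+\omega^2},\quad
p=\frac{1+\omega^2}{1+y^2+2\omega^2}.
$$
The integrand is at least $\sigma_1^2-2p\sigma_1^2+p^2\sigma_2^2$. We
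have $p\leq(1+\omega^2)/y^2$ everywhere, while $p\geq1/3$ and
$\sigma_2\geq y/\omega^2$ for $|\omega|\geq y$. Hence the integral is at
least
$$
2\pi-\frac{8\pi}{y^2}+\frac{2}{27y}.
$$
Choose $M$ so that $y>108\pi$. Then the right-hand side of \eqref{two}
exceeds $1/2$. By \eqref{one}, there is an $\varepsilon>0$ such that
$\cI(h_i+h_{Mi},\theta)\geq(1+\varepsilon)\cI(h_i,\theta)$ for all large
$i$.

Now take the sensors $h_i$, $i\leq N/2$, and $h_i+h_{Mi}$,
$N/2<i\leq N$. Their supports are disjoint, so for large $N$ the
information is at least
$\cI_N+\varepsilon(\cI_N-\cI_{\lfloor N/2\rfloor})$. By \eqref{one},
$\cI_{\lfloor N/2\rfloor}/\cI_N\to2^{\beta-1}<1$, which completes the
proof.
\end{proof}

\section{Bounded and Moving Sensors}

The sensors in the proof of Theorem \ref{th:risk} are in general
unbounded. For orthogonal projections in $\bH$ the criterion is
different, and it does not change if the projection moves smoothly
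enough. The following is part (3) of Theorem \ref{main}.

\begin{theorem}
\label{th:smooth}
If $\sup_ja_j=\infty$, then one bounded fixed sensor identifies $\theta$.
If $\sup_ja_j<\infty$, then the measures $\bP^\Phi_\theta$,
$\theta\in\Theta$, are equivalent for every non-degenerate design $\Phi$
of moving sensors of class $W^{H+1/2}$, and for every design of bounded
fixed sensors.
\end{theorem}

\begin{proof}
If $\sup_ja_j=\infty$, then one of the sets $G_\pm$ contains distinct
indices $j_n$ with $a_{j_n}\geq n^4$, $n\geq1$. Take
$\varphi^1=\sum_nn^{-1}h_{j_n}$. In Theorem \ref{th:est} we have
$d_{1k}\leq\pi^2/6$ and
$e_{1k}^2\geq\sum_{n:\,j_n\in D_k}n^{-4}\nu_{j_n}^2$. Hence
$\sum_{k\geq k_0}q_{1k}\geq c\sum_nn^{-4}a_{j_n}=\infty$, and $\varphi^1$
identifies $\theta$.

Now let $\sup_ja_j<\infty$. A design of bounded fixed sensors becomes
non-degenerate after the redundant sensors are removed, so it is enough
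to consider moving sensors. Let $\Phi_n(t)$ be the $N\times n$ matrix
$(\varphi^i_j(t))_{j\leq n}$. The range of each $\varphi^i$ is compact in
$\bH$. Therefore $\Phi_n\Phi_n^\top$ converges, uniformly in $t$, to the
Gram matrix of the design, and is invertible on all of $[0,T]$ for some
$n$. By (F2), the entries of
$\Psi=\Phi_n^\top(\Phi_n\Phi_n^\top)^{-1}$ belong to $W^s(0,T)$.

Define $\mathcal{E}:L_2(0,T;\R^N)\to\cK$ by
$$
(\mathcal{E}f)_j=(I+\mu_j(\theta)V)V^{-s}(\Psi V^sf)_j,\ \ j\leq n;\qquad
(\mathcal{E}f)_j=0,\ \ j>n.
$$
This operator is bounded by (F2), and $A_\theta\mathcal{E}=V^s$ because
$\Phi_n\Psi=I$. Next, define $\mathcal{D}:\cK\to L_2(0,T;\R^N)$ by its
entries
$$
\mathcal{D}_{ij}=\big(V^{-s}\varphi^i_jV^s\big)\,L_{\mu_j(\theta)}\,
\nu_jR_{\mu_j(\theta')}.
$$
By (F2), the first factor has norm at most $C\|\varphi^i_j\|_{W^s}$. Then
\eqref{Rb} gives
$$
\|\mathcal{D}\|^2_{\HS}\leq C\sum_{i,j}a_j\|\varphi^i_j\|^2_{W^s}<\infty.
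$$
We have
$A_\theta B_{\theta'}=V^s\mathcal{D}=A_\theta\mathcal{E}\mathcal{D}$, so
the range of $B_{\theta'}-\mathcal{E}\mathcal{D}$ lies in
$\ker A_\theta$. Thus $P_\theta B_{\theta'}=P_\theta\mathcal{E}\mathcal{D}$
is a Hilbert--Schmidt operator. So is its adjoint, and Lemma \ref{lm:FH}
applies.
\end{proof}

The exponent $H+1/2$ cannot be lowered. The idea is frequency-division
multiplexing: the Fourier coefficients of the solution are transmitted on
different carrier frequencies. Moving sensors also have a long history in
deterministic observability; see Khapalov \cite{Kh}.

Let $j(1),j(2),\ldots$ be a sequence in which every positive integer
appears infinitely often. For $\varepsilon>0$, define
\begin{equation}
\label{W}
\varphi(t)=h_1+\sum_{n\geq1}\varepsilon_n\cos(2^nt)\,h_{j(n)},\qquad
\varepsilon_n=\varepsilon\,n\,2^{-n(H+1/2)}.
\end{equation}
Since $\|\cos(2^nt)\|_{W^r(0,T)}=O(2^{nr})$ for $r\geq0$, this sensor is
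of class $W^r$ for every $r<H+1/2$. It does not vanish if $\varepsilon$
is small. If $H>1/2$, then it is continuously differentiable, with speed
of order $\varepsilon$. The following is part (4) of Theorem \ref{main}.

\begin{theorem}
\label{th:rough}
Every $u_j$ is, with probability one, a measurable function of the output
$X$ of the sensor \eqref{W}, and this function does not depend on
$\theta$. If $\sum_ja_j=\infty$, then the sensor identifies $\theta$. If
$\sum_ja_j<\infty$, then no design does.
\end{theorem}

\begin{proof}
Let $g\in C_0^\infty(0,T)$. In this proof, $C_g$ can depend on $g$ and
$\varepsilon$. By (F2), $V^sf$ has an extension to the line with
$W^s(\R)$-norm at most $C\|f\|$. By duality, (F1), and \eqref{Rb},
\begin{equation}
\label{osc}
\begin{split}
\E\Big|\int_0^Tg(t)e^{\ii\omega t}u_j(t)dt\Big|^2
&\leq C\|(V^s)^*(ge^{\ii\omega t})\|^2\\
&\leq C\int_\R\frac{|\widehat g(\zeta-\omega)|^2}{(1+\zeta^2)^s}\,d\zeta
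\leq\frac{C_g}{(1+\omega^2)^s},
\end{split}
\end{equation}
uniformly in $j$ and $\theta$. The last step uses
$1+\omega^2\leq2(1+\zeta^2)(1+(\zeta-\omega)^2)$.

The output is $X=u_1+\sum_{n'}\varepsilon_{n'}\cos(2^{n'}t)u_{j(n')}$.
Consider the statistic
$$
\Lambda_n(g)=\frac{2}{\varepsilon_n}\int_0^Tg(t)\cos(2^nt)X(t)dt,
$$
and write the products of cosines as sums. The only term with frequency
zero is $\int_0^Tgu_{j(n)}dt$. All other frequencies are at least
$2^{n-1}$ in absolute value. By \eqref{osc} and the triangle inequality,
$$
\Big\|\Lambda_n(g)-\int_0^Tgu_{j(n)}dt\Big\|_{L_2(\Omega)}
\leq\frac{C_g2^{-ns}}{\varepsilon_n}\Big(1+\sum_{n'}\varepsilon_{n'}\Big)
\leq\frac{C_g}{n}.
$$
The squares of these errors are summable. Hence, with probability one,
$\Lambda_n(g)\to\int_0^Tgu_jdt$ as $n\to\infty$ along the indices with
$j(n)=j$. Letting $g$ run over an orthonormal basis of $L_2(0,T)$
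contained in $C_0^\infty(0,T)$, we recover $u_j$.

If $\sum_ja_j=\infty$, then the series diverges over $G=G_+$ or over
$G=G_-$. For the sensors $h_j$, $j\in G$, $j\leq n$, Theorem \ref{th:est}
gives an estimator with risk at most $C/\sum_{j\in G,\,j\leq n}a_j$.
These estimators are functions of $X$ and their risks tend to zero, so
the sensor identifies $\theta$. If $\sum_ja_j<\infty$, then
$B_{\theta'}$ is itself a Hilbert--Schmidt operator by \eqref{Rb}, and
Lemma \ref{lm:FH} applies to every design.
\end{proof}

\begin{example}
(a) Consider the equation
$$
du=(\boldsymbol{\Delta}u+\theta u)dt+dW^H,\qquad W^H=\sum_jw_j^Hh_j,
$$
in a smooth bounded domain in $\R^d$, $d\geq2$, with zero boundary
conditions. This is one of the two examples in \cite{CLP}; here $m=1$ and
$m_1=0$. The solution determines $\theta$, but no finite family of fixed
sensors does. By Corollary \ref{cor}, the best mean-square error with $N$
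fixed sensors is of order $1/\ln N$ for $d=2$ and $N^{2/d-1}$ for
$d\geq3$. For $H\geq1/2$, the first $N$ Fourier coefficients are
asymptotically the most informative design if $d=2$, and are not if
$d\geq3$. If $H>1/2$, then one continuously differentiable sensor, moving
arbitrarily slowly, identifies $\theta$. If $H\leq1/2$, then no
non-degenerate design of Lipschitz continuous sensors does, because such
sensors are of class $W^1\subseteq W^{H+1/2}$.

(b) Consider the equation
$$
du+(u_{xxxx}-\theta u_{xx})dt=dW^H,\quad0<x<\pi,
$$
with $u=u_{xx}=0$ at the endpoints and $\Theta\subset[0,\infty)$. Here
$h_j=\sqrt{2/\pi}\sin jx$, $\ell_j=j^4$, $\nu_j=j^2$, and $a_j=1$. By
Theorem \ref{th:smooth}, no finite collection of averages
$\int_0^\pi\varphi^i(x)u(t,x)dx$ with $\varphi^i\in L_2(0,\pi)$
identifies $\theta$. On the other hand, for $H>1/8$, the value
$u(t,\pi/2)$ is the output of a fixed sensor with $\varphi_j^2=2/\pi$ for
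odd $j$ and $\varphi_j=0$ for even $j$. Condition \eqref{pos} holds for
all $j$ with $c_0=1$. For large $k$ we have $d_{1k}\leq C2^{k/4}$ and
$e_{1k}\geq c2^{3k/4}$, so that $q_{1k}\geq c$. By Theorem \ref{th:est},
observation at this one point identifies $\theta$.
\end{example}

Two questions remain open. One is the exact asymptotic value of
$\cI_N^*/\cI_N$ when $m-d/2<m_1<m$. The other is the analogue of $S_N$
when the operators $\mathcal{A}_0$ and $\mathcal{A}_1$ do not commute.

\section*{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}
\renewcommand{\thetheorem}{A.\arabic{theorem}}
\setcounter{theorem}{0}

This appendix contains two computations for the fractional
Ornstein--Uhlenbeck process. We use the notation from (F3).

\begin{lemma}
\label{lmA1}
There exist $n_0,c,C$, depending only on $H$ and $\chi$, such that the
random variables \eqref{eta} satisfy \eqref{eta1} and \eqref{eta2} for
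all $x>0$.
\end{lemma}

\begin{proof}
By (F3) and four integrations by parts,
$\eta_n=\bar\eta_n-b_n\bar v(0)$, where
$$
\bar\eta_n=\int\psi(t-n)\bar v(t)dt,\qquad
b_n=b_n(x)=x^4e^{-xn}\int_0^1\chi(t)e^{-xt}dt.
$$
For $n\geq1$,
\begin{equation}
\label{bn}
|b_n|\leq Cx^4e^{-xn}\leq C,\qquad|xb_n'|\leq Cx^4e^{-xn/2}.
\end{equation}
We also use the equality $|\widehat\psi|^2=\omega^8|\widehat\chi|^2$ and
the inequalities
\begin{equation}
\label{el}
\frac1{1+\omega^2}\leq\frac{1+x^2}{x^2+\omega^2}\leq1+\frac1{\omega^2}.
\end{equation}

By \eqref{el}, $(1+x^2)|\widehat\psi|^2f_x\leq C/(1+\omega^2)$.
Parseval's identity on each interval of length $2\pi$ then gives
$$
\E\Big(\sum_nz_n\bar\eta_n\Big)^2
=\int_\R\Big|\sum_nz_ne^{-\ii\omega n}\Big|^2|\widehat\psi|^2f_x\,d\omega
\leq\frac{C}{1+x^2}\sum_nz_n^2.
$$
Moreover,
$$
\E\bar v^2(0)\sum_{n\geq1}b_n^2\leq\frac{Cx^{8-2H}}{e^{2x}-1}\leq\frac{C}{1+x^2}.
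$$
These two bounds imply \eqref{eta1}.

Next, $\E\eta_n^2=g(x)+r_n(x)$, where
$$
g(x)=\int_\R|\widehat\psi|^2f_x\,d\omega,\quad
r_n(x)=\int_\R\Big(b_n^2-2b_n\,\mathrm{Re}\big(e^{-\ii\omega n}\widehat\psi\,\big)\Big)f_x\,d\omega.
$$
By \eqref{el},
$$
-xg'(x)=2c_Hx^2\int_\R
\frac{|\widehat\psi|^2|\omega|^{1-2H}}{(x^2+\omega^2)^2}\,d\omega
\geq\frac{cx^2}{(1+x^2)^2}.
$$
Since $|x\,\partial_xf_x|\leq2f_x$ and $\int f_x\,d\omega=Cx^{-2H}$, it
follows from \eqref{bn} that $|xr_n'(x)|\leq Cx^{4-2H}e^{-xn/2}$.
Therefore, uniformly in $x>0$,
$$
\frac{|r_n'(x)|}{|g'(x)|}\leq Cx^{2-2H}(1+x^2)^2e^{-xn/2}
\leq Cx^{2-2H}e^{-xn/4}\leq Cn^{2H-2}.
$$
The right-hand side is less than $1/2$ for all large $n$, which proves
\eqref{eta2}.
\end{proof}

The second lemma is the lower bound in Whittle's classical formula for
the information. We prove it with a tapered periodogram, because the
process is not stationary and its noise can have long memory.

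\begin{lemma}
\label{lmA2}
Let $\tau\to\infty$ along a sequence, and let $y_\tau\to y>0$ and
$z_\tau\to z$. Let $Y$ be the sum of independent processes $v^{1+\alpha}$
and $v^{y_\tau+\alpha z_\tau}$, observed on $[0,\tau]$, and let
$\mathcal{J}_\tau$ be the Fisher information about $\alpha$ at
$\alpha=0$. Then
$$
\liminf_{\tau\to\infty}\frac{\mathcal{J}_\tau}{\tau}
\geq\frac1{4\pi}\int_\R\Big(\frac{\dot f}{f}\Big)^2d\omega,
$$
where $f=f_1+f_y$ and
$\dot f=\partial_\alpha(f_{1+\alpha}+f_{y+\alpha z})|_{\alpha=0}$.
\end{lemma}

\begin{proof}
Take non-zero real functions $\phi\in C_0^\infty(0,1)$ and
$g\in C_0^\infty(\R\setminus\{0\})$, with $g$ even. Constants in this
proof can depend on $\phi$, $g$, $y$, and $z$. Put
$$
\Xi(\omega)=\int_0^\tau\phi(t/\tau)e^{-\ii\omega t}Y(t)dt,\qquad
Z=\int_\R g(\omega)|\Xi(\omega)|^2d\omega.
$$
By (F3), the contribution of $v^x$ to
$\E\,\Xi(\omega)\overline{\Xi(\omega')}$ is
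$$
\int_\R\Big(\tau\widehat\phi\big(\tau(\omega-\zeta)\big)-b(\omega)\Big)
\overline{\Big(\tau\widehat\phi\big(\tau(\omega'-\zeta)\big)-b(\omega')\Big)}
f_x(\zeta)d\zeta,
$$
where $b(\omega)=\int\phi(t/\tau)e^{-(x+\ii\omega)t}dt$. Since $\phi$
vanishes near zero, $b$ and $\partial_xb$ are exponentially small in
$\tau$, uniformly in $\omega$ and locally uniformly in $x>0$.

In the main term, substitute $\zeta=\omega-r/\tau$. The functions $f_x$
and $\partial_xf_x$ are integrable, and they are Lipschitz continuous
near the support of $g$. The function $\widehat\phi$ decreases faster
than any power. Hence replacing $f_x(\omega-r/\tau)$ with $f_x(\omega)$
produces an error $O(1)$, and the contribution equals
$$
2\pi\tau f_x(\omega)\,\widehat{\phi^2}\big(\tau(\omega-\omega')\big)+O(1).
$$
This holds uniformly for $\omega,\omega'$ in the support of $g$ and
locally uniformly in $x$. The same expansion holds for the derivative in
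$x$, with $\partial_xf_x$ in place of $f_x$.

Consequently, at $\alpha=0$,
$$
\partial_\alpha\E Z=2\pi\tau\int\phi^2dt\int g\dot f\,d\omega+o(\tau).
$$
Since $g$ is even and $\Xi(-\omega)=\overline{\Xi(\omega)}$, we also have
\begin{align*}
\Var\,Z&=2\iint g(\omega)g(\omega')
\big|\E\,\Xi(\omega)\overline{\Xi(\omega')}\big|^2d\omega\,d\omega'\\
&=16\pi^3\tau\int\phi^4dt\int g^2f^2d\omega+o(\tau).
\end{align*}
By the Cram\'er--Rao inequality \eqref{CR},
$$
\liminf_{\tau\to\infty}\frac{\mathcal{J}_\tau}{\tau}\geq\frac1{4\pi}\,
\frac{\big(\int\phi^2dt\big)^2}{\int\phi^4dt}\,
\frac{\big(\int g\dot f\,d\omega\big)^2}{\int g^2f^2d\omega}.
$$
It remains to let $\phi\to1$ in $L_4(0,1)$ and $gf\to\dot f/f$ in
$L_2(\R)$.
\end{proof}

\end{document}
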